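\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ct}{\ensuremath{\mathrm{C}^2}}
\newcommand{\GC}{\ensuremath{\mathrm{GC}^2}}
\newcommand{\mGC}{\ensuremath{\mu\mathrm{GC}^2}}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Use}{\mathrm{Use}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\slot}{\mathrm{sl}}
\newcommand{\ff}{\mathbf{f}}
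\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}

\title{Guarded Two-variable Logic with Counting and Fixpoints on Graphings,
and the Monadic Theory of Unimodular Random Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate two-variable logic with counting on graphings. These are
possibly infinite structures that carry a probability measure under which
double counting remains valid. With unguarded quantifiers and two
well-founded relations, satisfiability on graphings is undecidable. If all
quantifiers are guarded it is \EXP-complete, even with any number of
well-founded relations, nested least and greatest fixpoints, and linear
inequalities between probabilities of formulas.

From this we derive that the monadic second-order (MSO) theory of unimodular
random trees is decidable. More precisely, the vectors of probabilities that
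given MSO formulas can have at the root of such a tree are described by a
computable Boolean combination of rational linear inequalities. It follows
that, for a finitely generated group, the existence of an invariant
probability measure on an MSO-definable set of labellings of the Cayley graph
is decidable exactly when the group is virtually free.
\end{abstract}

\section{Introduction}

The two-variable logic with counting quantifiers, \Ct, has decidable
satisfiability and finite satisfiability problems~\cite{GOR,PST}. Both are
\textsc{NExpTime}-complete~\cite{PH05}, and both become \EXP-complete for the
guarded fragment \GC~\cite{PH07}. Neither logic can say that a relation is an
order or that it is acyclic, and much work has gone into finding out which
conditions of this kind can be added; see~\cite{BKS26} for linear orders in
the absence of counting. Charatonik and Witkowski~\cite{CW} showed that
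counting makes orders expensive. When other binary symbols are present, finite
satisfiability of \Ct{} with one linear order, or with one acyclic relation,
is decidable but as hard as reachability in vector addition systems. With two
linear orders it is undecidable. In guarded logics acyclicity is usually
obtained from a fixpoint operator. Without counting, guarded fixpoint logic is
decidable on arbitrary structures~\cite{GW} and on finite
ones~\cite{Boj,BB}. With counting, the two-way graded $\mu$-calculus is
\EXP-complete on arbitrary structures~\cite{BLMV}.

Charatonik and Witkowski point out that their methods need finiteness, and ask
about infinite structures. In an arbitrary infinite structure the basic tool
for counting logics, double counting, is lost: every element may send two
edges and receive only one. We therefore do not treat satisfiability over
arbitrary structures, and turn to the standard class of infinite structures in
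which double counting survives. A \emph{graphing} is a structure on a
probability space in which the expected number of edges of any kind that leave
an element equals the expected number that enter it. The component of a random
element is a \emph{unimodular} random structure~\cite{AL}. Examples include
finite structures, local limits of finite graphs~\cite{BS}, and invariant
random labellings of Cayley graphs.

The natural question about this class is whether Rabin's
theorem~\cite{Rabin} has a counterpart in it: can one decide whether an MSO
property holds almost surely in some unimodular random tree? For constraints
of bounded radius on a free group, invariant measures and periodic points are
governed by a finite system of linear equations~\cite{Bowen,Pia}. Such
arguments do not handle even well-foundedness. As Example~\ref{ex:three}
shows, an MSO property may hold in a unimodular tree and in no finite
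structure, and it may hold with probability arbitrarily close to~$1$ without
ever holding almost surely. The earlier work on MSO and probability on trees
that we know of answers different questions. Regular tree languages are
universally measurable~\cite{GMMS}, and their measure under independent
uniform labels is computable~\cite{NPS}. Adding a measure quantifier to MSO
makes it undecidable~\cite{MSM,BKS19}. In these decision problems the measure
is fixed, whereas in ours it is the unknown.

In this paper we answer the question positively. We first observe that the
results of~\cite{CW} make \Ct{} with two well-founded relations undecidable on
graphings (Section~\ref{sec:two}). We then show that \mGC, the guarded
two-variable logic with counting and fixpoints, is \EXP-complete on graphings,
even if the input imposes linear inequalities on probabilities of formulas
(Theorem~\ref{thm:main}). This covers any number of well-founded relations.
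Finally we compute, for given MSO formulas, the exact set of probability
vectors that they attain on unimodular random trees
(Theorem~\ref{thm:mso}). No bound on degrees is assumed. The statement about
groups is Corollary~\ref{cor:groups}.

The role played by multicounter automata in~\cite{CW} is played here by
\emph{ordered systems}. These are infinite systems of linear equations whose
unknowns are indexed by increasing tuples of countable ordinals, and we look
for nonnegative summable solutions. Their solvability is characterised in
Theorem~\ref{thm:char}, the technical core of the paper. The closest earlier
result is the characterisation of limit reachability in continuous Petri nets
by Fraca and Haddad~\cite{FH}, which combines a state equation with a
condition on the order of first firings. Our two conditions have the same
form, but the second one is recursive in the length of tuples. Equations and
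continuous nets with ordered data are studied in~\cite{HL,BFLP}, for finitely
supported solutions and one datum per token. We need whole tuples of data and
solutions with infinite, well-ordered support.

\section{Preliminaries}

Signatures are finite and consist of unary and binary relation symbols. Two
distinct elements are \emph{adjacent} if some binary relation holds between
them in some direction. The words component, degree, tree and forest refer to
this adjacency graph. We write $\A_a$ for the component of $a$ in $\A$.

\begin{definition}[Graphing]
A \emph{graphing} is a structure $\A$ on a standard Borel space with a Borel
probability measure $\Pb$, such that all relations are Borel, all components
are countable, and every Borel function $F$ from pairs to $[0,\infty]$
satisfies the \emph{mass transport principle}
\[
\int\sum_{b\in\A_a}F(a,b)\,d\Pb(a)=\int\sum_{b\in\A_a}F(b,a)\,d\Pb(a).
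\]
A graphing is \emph{acyclic} if it is a forest.
\end{definition}

A finite structure with the uniform measure is a graphing. By a
\emph{unimodular random tree} we mean the component of a random element of an
acyclic graphing, rooted at that element. For finite degrees this is the usual
notion~\cite[Example~9.9]{AL}. Call a set \emph{large} if it is a Borel union
of components and has measure~$1$. We use the following standard
facts~\cite{KM} without further comment.
\begin{itemize}
\item Components can be enumerated by a sequence of Borel functions. Hence a
relation defined in each component by a fixed first-order formula is Borel,
and witnesses can be chosen in a Borel way.
\item Every null set is disjoint from some large set.
\item Mass transport holds whenever adjacency is generated by countably many
measure-preserving partial Borel bijections. It is preserved by deleting a
Borel set of edges and by adding Borel relations inside components.
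\end{itemize}
Formulas are evaluated in each component separately. The \emph{probability}
$\Pb(\varphi)$ of a formula $\varphi(x)$ is the measure of
$\{a\mid\A_a\models\varphi(a)\}$. We shall see that, for our logics, this set
is measurable in the completion of $\Pb$. Set quantifiers of MSO range over
all subsets of the component.

A \emph{guard} is a disjunction of atoms of the form $R(x,y)$ or $R(y,x)$.
Formulas of \GC{} are built from atoms in $x,y$, including equalities, by
Boolean connectives and the quantifications
$\exists^{\geq n}y\,(\gamma\wedge\chi)$ and
$\exists^{\leq n}y\,(\gamma\wedge\chi)$, where $\gamma$ is a guard, $n$ is
written in binary, and the roles of $x$ and $y$ may be exchanged. We do not
include global quantifiers $\forall x\,\varphi(x)$ and
$\exists x\,\varphi(x)$. Their place is taken by the conditions
$\Pb(\varphi)=1$ and $\Pb(\varphi)>0$.

We write fixpoints in equational form. An \emph{equation system} is a list
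\[
Z_i(\bar u_i)=_{\eta_i}\psi_i\qquad(1\leq i\leq q),
\]
where $\eta_i\in\{\mu,\nu\}$, the tuple $\bar u_i$ is $x$ or $(x,y)$, and
$\psi_i$ is a first-order formula, possibly with counting, that has free
variables in $\bar u_i$ and is positive in $Z_1,\dots,Z_q$. Here
$\exists^{\leq n}$ counts as a negation. Given values $A_1,\dots,A_{i-1}$ of
the first variables, the values $\Sol_i(A_1,\dots,A_{i-1})$ of the remaining
ones are defined by downward induction on $i$. The value $A_i$ is the least
(for $\mu$) or greatest (for $\nu$) fixpoint of the monotone operator
\begin{equation}\label{eq:op}
A\longmapsto\psi_i\bigl(A_1,\dots,A_{i-1},A,\Sol_{i+1}(A_1,\dots,A_{i-1},A)\bigr),
\end{equation}
and the later values are $\Sol_{i+1}(A_1,\dots,A_i)$. The \emph{value} of the
system is $\Sol_1$. The dual system, in which $\mu$ and $\nu$ are exchanged
and each $\psi_i(\bar Z)$ becomes $\neg\psi_i(\neg\bar Z)$, defines the
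complements.

A formula of \mGC{} is an equation system with a distinguished unary variable,
in which every $\psi_i$ is in \GC{} and no $Z_j$ occurs in a guard. Formulas
with nested parameter-free fixpoint operators translate into this form in
polynomial time. Because of the guards, the value of such a system inside a
component is not affected by other components.

The \emph{graphing satisfiability problem} for a logic has as its input
formulas $\varphi_1(x),\dots,\varphi_l(x)$ and a finite set of strict or weak
linear inequalities, with integer coefficients, in
$\Pb(\varphi_1),\dots,\Pb(\varphi_l)$. It asks whether some graphing satisfies
all the inequalities. A subset of $\mathbb R^l$ is \emph{semilinear} if it is
defined by a Boolean combination of linear inequalities with rational
coefficients. Semilinear sets are effectively closed under rational linear
images.

\begin{example}\label{ex:three}
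The equation $Z(x)=_\mu\exists^{\leq0}y\,(R(y,x)\wedge\neg Z(y))$ defines the
well-founded part of $R$. Consider three properties of an element.
\begin{enumerate}
\item It has exactly one $R$-predecessor and exactly two $R$-successors. This
holds everywhere in an infinite tree. By mass transport it has probability $1$
in no graphing.
\item It has exactly one $R$-successor and lies in the well-founded part. This
cannot hold everywhere in a finite structure. It holds everywhere in the
graphing made of disjoint intervals $I_0,I_1,\dots$ of lengths
$\frac12,\frac14,\dots$, where $R$ translates each half of $I_n$ onto
$I_{n+1}$.
\item It satisfies (2) and has at most one $R$-predecessor. On a path with $n$
elements this has probability $1-1/n$. It never has probability $1$. Almost
every component would be a copy of $(\mathbb N,+1)$, and if all elements sent
a unit of mass to the first one, the expected mass received would be infinite.
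\end{enumerate}
\end{example}

\section{Two well-founded relations}\label{sec:two}

We begin by explaining why the quantifiers have to be guarded. Intuitively, an
unguarded formula can single out one element of each component, and this takes
us back to finite structures.

\begin{lemma}\label{lem:finite}
Let $\psi$ be a \Ct{} sentence with binary symbols $<_1,\dots,<_k$, where
$k\geq1$, and let $\psi'$ be its conjunction with the sentences
$\forall x\forall y\,(x=y\vee x<_iy\vee y<_ix)$. Then $\psi$ has a finite
model in which all $<_i$ are linear orders if and only if there is a graphing
in almost all of whose components $\psi'$ holds and all $<_i$ are
well-founded.
\end{lemma}

\begin{proof}
A finite linearly ordered model is a connected graphing. Conversely, a total
well-founded relation is a well-order. Let every element send a unit of mass
to the $<_1$-least element of its component. The expected mass received
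is~$1$, so almost all components are finite.
\end{proof}

By the lower bounds of~\cite{CW} recalled in the introduction we obtain the
following.

\begin{corollary}
Almost sure satisfiability on graphings is undecidable for \Ct{} with two
well-founded relations. With one well-founded relation it is at least as hard
as reachability in vector addition systems.
\end{corollary}

\section{Ordered systems}\label{sec:systems}

This section solves the combinatorial problem to which the logic will be
reduced. Intuitively, we have finitely many kinds of tiles. A copy of a tile
carries some ordinals, and each of its ports shows a colour and some of these
ordinals. We want to choose an amount of each copy, finite in total, so that
all ports can be paired off. We write $\omega_1$ for the set of countable
ordinals.

\subsection{Tiles and flows}

\begin{definition}[Ordered system]
An \emph{ordered system} $\Sy$ with $m$ \emph{zones} is a finite set $T$ of
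\emph{tiles}. A tile $t$ has a finite set $\Pos(t)$ of \emph{positions},
partitioned into linearly ordered sets $\Pos_1(t),\dots,\Pos_m(t)$. It also
has a finite list of \emph{ports} $(c,I,n)$, where $c$ is a \emph{colour},
$I\subseteq\Pos(t)$ and $n\in\mathbb Z$.
\end{definition}

The \emph{profile} of $I$ is the vector $(|I\cap\Pos_j(t)|)_{j\leq m}$. An
\emph{instance} of $t$ is a pair $(t,a)$, where $a=(a_1,\dots,a_m)$ and $a_j$
is a subset of $\omega_1$ of size $|\Pos_j(t)|$. The positions in zone $j$
take the elements of $a_j$ as their \emph{values}, in increasing order. We
write $a|I$ for the tuple of sets that retains only the values of positions in
$I$. The \emph{boundary} of an instance is the formal sum
\[
\partial(t,a)=\sum_{(c,I,n)\text{ port of }t}n\,[c,a|I].
\]

A \emph{combination} is a real function $w$ on instances with
$\|w\|=\sum_b|w(b)|<\infty$. Its support is countable, so the values that
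occur in it are bounded in $\omega_1$. A \emph{flow} is a nonnegative
combination, and an instance is identified with the flow that gives it
weight~$1$. Put $\partial w=\sum_bw(b)\,\partial b$. The \emph{frequency}
$\fr(w)\in\mathbb R^T$ gives each tile the total weight of its instances. Both
$\partial$ and $\fr$ are bounded linear maps for the $\ell^1$ norms. We write
$w\equiv w'$ if $\partial w=\partial w'$ and $\fr(w)=\fr(w')$.

\begin{definition}[Solution]
A \emph{solution} is a flow $w$ with $\partial w=0$. A tile is \emph{useful}
if it has positive frequency in some solution. The set of useful tiles is
$\Use(\Sy)$.
\end{definition}

Sums and positive multiples of solutions are solutions. We write $\Sy|U$ for
the restriction of $\Sy$ to a set $U$ of tiles.

\begin{example}
Take one zone and two tiles with boundaries
$\partial t(\alpha)=[c,\alpha]$ and
$\partial t'(\alpha,\beta)=-2[c,\alpha]+[c,\beta]$, where $\alpha<\beta$. Then
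$t(0)+\sum_{n\geq0}2^{-n-1}t'(n,n+1)$ is a solution, and no nonzero solution
has finite support. If $\alpha$ and $\beta$ are exchanged in the boundary of
$t'$, only the zero solution remains, because the least value used would occur
only with positive sign.
\end{example}

An \emph{embedding} $g$ is a tuple of strictly increasing maps
$\omega_1\to\omega_1$, one for each zone. It acts injectively on instances and
on the symbols $[c,a]$. Its action on combinations is linear, commutes with
$\partial$, and preserves norms and frequencies. In particular it preserves
$\equiv$.

We shall need room to insert new values between old ones. For an infinite
countable ordinal $\theta$, call the ordinals $\theta\cdot(\gamma+1)$ with
$\gamma<\omega_1$ \emph{$\theta$-spaced}.

\begin{fact}\label{fact:ext}
Every strictly increasing map $g$ from a set $D\subseteq\theta$ to the
$\theta$-spaced ordinals extends to a strictly increasing map
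$\omega_1\to\omega_1$.
\end{fact}

\begin{proof}
For $\beta\notin D$ put
$g(\beta)=\sup\{g(\alpha)\mid\alpha\in D,\ \alpha<\beta\}+1+\beta$. The only
case that needs checking is $\beta<\alpha$ with $\alpha\in D$. If
$g(\alpha)=\theta\cdot(\gamma+1)$, the supremum is at most
$\theta\cdot\gamma$. Since $1+\beta<\theta$, we get $g(\beta)<g(\alpha)$.
\end{proof}

\subsection{Two necessary conditions}

The first condition is what remains of the equation $\partial w=0$ when the
values are forgotten.

\begin{definition}[Balanced vector]
A vector $\ff\in\mathbb R^T$ is \emph{balanced} if $\sum_t\ff_t\,n_{t,c,\kappa}=0$
for every colour $c$ and profile $\kappa$. Here $n_{t,c,\kappa}$ is the sum of
the numbers $n$ over the ports $(c,I,n)$ of $t$ in which $I$ has
profile~$\kappa$.
\end{definition}

The second condition describes a solution as seen from a single value. That
value splits its zone into a lower and an upper part.

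\begin{definition}[Pointed system]
For a zone $j$, the system $\Sy^j$ has the zones of $\Sy$, with $j$ replaced
by two zones $j^-$ and $j^+$. Its tiles are the pairs $(t,i)$ with
$i\in\Pos_j(t)$. The positions of $(t,i)$ are those of $t$ other than $i$;
those of zone $j$ go to $j^-$ if they are below $i$, and to $j^+$ otherwise.
The ports of $(t,i)$ are the triples $(c,I\setminus\{i\},n)$ for those ports
$(c,I,n)$ of $t$ that have $i\in I$.
\end{definition}

\begin{definition}[Grounded system]
Put $M^j_0=\emptyset$ and
\[
M^j_{s+1}=\Use\Bigl(\Sy^j\Bigm|\{(t,i)\mid(t,i')\in M^j_s
\text{ for all }i'<i\text{ in }\Pos_j(t)\}\Bigr).
\]
These sets increase with $s$ and become stationary; let $M^j$ be their union.
The system $\Sy$ is \emph{grounded} if, for every $j$, the set $M^j$ contains
all tiles of $\Sy^j$.
\end{definition}

\begin{lemma}\label{lem:nec}
If $w$ is a solution, then $\fr(w)$ is balanced, and $(t,i)\in M^j$ whenever
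$\fr(w)_t>0$ and $i\in\Pos_j(t)$.
\end{lemma}

\begin{proof}
For the first claim, add up the coefficients in $\partial w$ of all symbols
with a given colour and profile.

For the second, fix $j$ and an ordinal $\alpha$. An instance of $t$ in which
position $i\in\Pos_j(t)$ has value $\alpha$ gives an instance of $(t,i)$, by
deleting $\alpha$. Keeping the weights of these instances and dropping all
others, we obtain a flow $w^\alpha$ of $\Sy^j$. The coefficients of
$\partial w^\alpha$ are the coefficients in $\partial w$ of the symbols that
contain $\alpha$ in zone $j$. So $w^\alpha$ is a solution.

We show by induction on $\alpha$ that all tiles used by $w^\alpha$ are in
$M^j$. If $w^\alpha$ uses $(t,i)$ and $i'<i$, then some $w^\beta$ with
$\beta<\alpha$ uses $(t,i')$, and so $(t,i')\in M^j$. Choose $s$ with
$M^j_s=M^j$. Then $w^\alpha$ is a solution of the system that defines
$M^j_{s+1}=M^j$, which completes the induction.
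\end{proof}

Together the two conditions are also sufficient.

\begin{theorem}\label{thm:char}
A nonnegative vector $\ff\in\mathbb R^T$ is the frequency of a solution if and
only if it is balanced and $\Sy|\{t\mid\ff_t>0\}$ is grounded.
\end{theorem}

The proof needs three lemmas. The first uses groundedness to move the boundary
of an instance to higher values. The second solves the equations exactly, with
negative weights allowed. The third makes the negative weights small. Applied
in turn, they produce an error that moves upwards and tends to zero.

\subsection{Lifting}

\begin{lemma}\label{lem:lift}
Let $\Sy$ be grounded. For every tile $t$ there are an instance $b_t$ of $t$
and flows $z_t,U_t$ such that $b_t+z_t\equiv U_t$ and, in each zone, all
values of $U_t$ are greater than all values of $b_t$.
\end{lemma}

\begin{proof}
A \emph{cut} is a tuple $\dd=(d_1,\dots,d_m)$ of countable ordinals. An
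instance \emph{avoids} $\dd$ if, for each $j$, it has no value $d_j$ in zone
$j$. Its \emph{shape} with respect to $\dd$ is then $(t,I)$, where $t$ is its
tile and $I$ is the set of positions whose values lie below the cut. There are
finitely many shapes. A shape is \emph{liftable} if there are an instance $b$
and a cut $\dd$ giving this shape, and flows $z,U$, such that $b+z\equiv U$
and all values of $U$ lie above $\dd$. We prove that all shapes are liftable.
The lemma is the case $I=\Pos(t)$.

\smallskip\noindent\emph{Claim.} Suppose that all instances used by a flow $w$
avoid $\dd$ and have liftable shapes. Then there are an embedding $g$ and
flows $z,U$ such that $gw+z\equiv U$ and all values of $U$ lie above $g\dd$.

\smallskip
To see this, fix a witness $(b_\rho,\dd_\rho,z_\rho,U_\rho)$ for each liftable
shape $\rho$. Take an infinite countable $\theta$ above all ordinals in the
$b_\rho$ and $\dd_\rho$, and let $g(\alpha)=\theta\cdot(\alpha+1)$ in every
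zone. Let $b$ be an instance of shape $\rho$ used by $w$. By
Fact~\ref{fact:ext}, some embedding $g_b$ sends $b_\rho$ to $gb$ and
$\dd_\rho$ to $g\dd$. Thus $gb+g_bz_\rho\equiv g_bU_\rho$, and the right-hand
side lies above $g\dd$. Add these relations with weights $w(b)$. The sums
converge because there are finitely many witnesses. This proves the claim.

\smallskip
A shape $(t,\emptyset)$ is liftable, with $z=0$ and $U=b$. For any other shape
$(t,I)$, let $j$ be the largest zone that meets $I$, let $i$ be the highest
position of $I$ in that zone, and let $s$ be least with $(t,i)\in M^j_s$. We
use lexicographic induction on $(j,s)$.

By the definition of $M^j_s$ there is a solution $y$ of $\Sy^j$ with two
properties. It gives weight $1$ to some instance of $(t,i)$. Moreover, if it
uses $(t',i')$, then $(t',i'')\in M^j_{s-1}$ for all $i''<i'$. Choose $\alpha$
above all values of $y$ in zone $j^-$. After applying an embedding we may
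assume that all values in zone $j^+$ exceed $\alpha+2$, and that all values in
zones other than $j^-,j^+$ are odd ordinals.

For $\beta\in\{\alpha,\alpha+2\}$, let $y_\beta$ be the flow of $\Sy$ obtained
from $y$ by merging the zones $j^-$ and $j^+$ and giving the distinguished
position of each tile the value $\beta$. The ports that contain the
distinguished position cancel in $\partial y_\beta$, because $y$ is a
solution. The contribution of the other ports does not depend on $\beta$.
Hence
\[
y_\alpha\equiv y_{\alpha+2}.
\]
The chosen instance of $(t,i)$ gives an instance $b$ of $t$ such that
$y_\alpha-b$ is a flow.

Define a cut by $d_j=\alpha+1$ and, for $l\neq j$, as follows. If $I$ does not
meet zone $l$, then $d_l=0$. Otherwise $d_l$ is the successor of the value in
$b$ of the highest position of $I$ in zone $l$. Both flows avoid this cut, and
$b$ has shape $(t,I)$. An instance used by $y_{\alpha+2}$ has no position
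below the cut in zones $l>j$. In zone $j$, its positions below the cut are
those below the distinguished one, and these give tiles in $M^j_{s-1}$. So its
shape is liftable by induction. The claim gives $gy_{\alpha+2}+z\equiv U$ with
$U$ above $g\dd$. Therefore
\[
gb+\bigl(g(y_\alpha-b)+z\bigr)\equiv U,
\]
and $(t,I)$ is liftable.
\end{proof}

\subsection{Signed solutions and averaging}

The next lemma says that the values are no obstacle if weights may be
negative. It is in the spirit of the solvability criteria for linear equations
over tuples of unordered data in~\cite{HR}.

\begin{lemma}\label{lem:signed}
For every balanced $\ff$ there is a combination $\hat w$ with
$\partial\hat w=0$ and $\fr(\hat w)=\ff$.
\end{lemma}

\begin{proof}
For each $K$ we construct $\sigma_0,\dots,\sigma_K$, where $\sigma_k$ is a
finite integer combination of $k$-element subsets of $\mathbb N$ and
$\sigma_0$ is the empty set with coefficient~$1$, such that
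\begin{quote}
$(*)$\quad for $1\leq i\leq k\leq K$, deleting the $i$-th smallest element
from every set turns $\sigma_k$ into $\sigma_{k-1}$.
\end{quote}
Suppose we have such a family for $K-1$. Take translated copies $(L_p)$ and
$(R_p)$ of it that lie below and above some number $d$, respectively. Writing
union as juxtaposition and extending it multilinearly, put
\[
\sigma_k=\sum_{p=0}^{k-1}L_p\{d\}R_{k-1-p}-\sum_{p=1}^{k-1}L_pR_{k-p}
\qquad(1\leq k\leq K).
\]
We have $\sigma_1=\{d\}$, so $(*)$ holds for $k=1$. Let $k\geq2$ and delete
the $i$-th element. In the first sum the terms with $p\neq i-1$ give exactly
the first sum of $\sigma_{k-1}$, and the term with $p=i-1$ gives
$L_{i-1}R_{k-i}$. The second sum gives the terms $L_pR_{k-1-p}$, once for each
$p$ with $1\leq p\leq i-1$ and once for each $p$ with $i-1\leq p\leq k-2$.
This is the second sum of $\sigma_{k-1}$ plus $L_{i-1}R_{k-i}$. The two extra
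terms cancel, and $(*)$ follows.

Let $K$ bound the number of positions of a tile. For a profile $\kappa$ put
$\sigma_\kappa=\sigma_{\kappa_1}\otimes\dots\otimes\sigma_{\kappa_m}$. By
$(*)$, restricting $\sigma_\kappa$ to any set of positions of profile
$\kappa'$ gives $\sigma_{\kappa'}$. In particular its coefficients sum to~$1$.
Let $\hat w=\sum_t\ff_t\,(t,\sigma_{\kappa(t)})$, where $\kappa(t)$ is the
profile of $\Pos(t)$. Then $\fr(\hat w)=\ff$ and
\[
\partial\hat w=\sum_{c,\kappa}\Bigl(\sum_t\ff_t\,n_{t,c,\kappa}\Bigr)
[c,\sigma_\kappa]=0.\qedhere
\]
\end{proof}

The last lemma is a convex form of Ramsey's theorem. The passage from Ramsey
properties to almost invariant averages is familiar from work on
amenability~\cite{Moore}.

\begin{lemma}\label{lem:avg}
Let $e$ be a combination with $\fr(e)=0$, and let $\varepsilon>0$. There are
finitely many embeddings $g_i$ and weights $p_i\geq0$ with sum $1$ such that
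$\|\sum_ip_i\,g_ie\|<\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise the Hahn--Banach theorem gives a function $h$ from instances to
$[-1,1]$ with $\langle h,ge\rangle\geq\varepsilon$ for every embedding $g$.
Let $\delta>0$. Write $e=e_0+e_1$, where $e_0$ is the restriction of $e$ to a
finite set and $\|e_1\|\leq\delta$. Take an infinite countable $\theta$ above
the values of $e_0$.

By the product Ramsey theorem~\cite{GRS}, applied once for each tile, there
are arbitrarily large finite sets $H_1,\dots,H_m$ of $\theta$-spaced ordinals
with the following property: on the instances of any one tile whose values in
each zone $j$ lie in $H_j$, the function $h$ varies by at most $\delta$. By
Fact~\ref{fact:ext}, some embedding $g$ sends the values of $e_0$ into these
sets. Since $\fr(e_0)=-\fr(e_1)$,
\[
|\langle h,ge\rangle|\leq\delta\|e_0\|+\sum_t|\fr(e_0)_t|+\|e_1\|
\leq\delta(\|e\|+2).
\]
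For small $\delta$ this is a contradiction.
\end{proof}

\subsection{Construction of a solution}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Restrict $\Sy$ to the tiles with $\ff_t>0$; we may assume that there is at
least one. Necessity follows from Lemma~\ref{lem:nec}. So assume that $\ff$ is
balanced and $\Sy$ is grounded. Take $b_t,z_t,U_t$ from Lemma~\ref{lem:lift}
and $\hat w$ from Lemma~\ref{lem:signed}. Let $\theta$ be an infinite
countable ordinal above all values of the $b_t$ and $U_t$. Choose $K>0$ with
$\fr(U_t)\leq K\ff$ for every $t$.

\smallskip\noindent\emph{Claim.} Let $u$ be a flow with $\theta$-spaced values
and let $\varepsilon>0$. There are flows $v$ and $u'$ such that $u'$ has
$\theta$-spaced values, $\|u'\|<\varepsilon$, and
\begin{equation}\label{eq:step}
\partial(u+v-u')=0,\qquad\fr(u+v-u')=K\|u\|\,\ff.
\end{equation}

Put $\lambda=K\|u\|$ and $U=\sum_t\fr(u)_t\,U_t$. Then
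$\fr(U)\leq\lambda\ff$, so there is a flow $V$ with $\fr(U+V)=\lambda\ff$. The
combination $e=U+V-\lambda\hat w$ has frequency zero.

Call an embedding $g$ \emph{high} if its range consists of $\theta$-spaced
ordinals above all values of $u$. Let $g$ be high and let $b$ be an instance
of $t$ used by $u$. The map that sends $b_t$ to $b$ and agrees with $g$ on the
values of $U_t$ is strictly increasing in each zone. By Fact~\ref{fact:ext} it
extends to an embedding $g_b$, and so $b+g_bz_t\equiv gU_t$. Adding these
relations with weights $u(b)$, we obtain a flow $z^g$ with
\[
u+z^g\equiv gU.
\]

Apply Lemma~\ref{lem:avg} to $e$. Composing all the $g_i$ with one fixed high
embedding does not change the norm of $e'=\sum_ip_i\,g_ie$, so we may assume
that they are high. Write $e'=e'_+-e'_-$ with its positive and negative parts,
and put
\[
u'=e'_+,\qquad v=e'_-+\sum_ip_i\,(z^{g_i}+g_iV).
\]
Then $u'$ has $\theta$-spaced values and norm below $\varepsilon$. Moreover
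\[
u+v-u'=\sum_ip_i\,(u+z^{g_i}+g_iV-g_ie)
\equiv\sum_ip_i\,g_i(U+V-e)=\lambda\sum_ip_i\,g_i\hat w,
\]
which gives~\eqref{eq:step} and proves the claim.

\smallskip
Let $u_0$ be any instance with $\theta$-spaced values. Applying the claim
repeatedly, we get flows $v_n$ and $u_{n+1}$ with $\|u_n\|\leq2^{-n}$. The
flows $w_N=u_0+\sum_{n<N}v_n$ increase with $N$. Adding the
equations~\eqref{eq:step} gives
\[
\partial w_N=\partial u_N,\qquad
\fr(w_N)=\fr(u_N)+K\sum_{n<N}\|u_n\|\,\ff.
\]
The norm of a flow is the sum of its frequencies, so the norms $\|w_N\|$ are
bounded and $w_N$ converges in norm to a flow $w$. Since $u_N\to0$, we have
$\partial w=0$, and $\fr(w)$ is a positive multiple of $\ff$. It remains to
rescale $w$.
\end{proof}

\subsection{The algorithm}

\begin{proposition}\label{prop:alg}
Let $\Sy$ be an ordered system of size $N$ whose tiles have at most $k$
positions, where $k\geq2$. Then $\Use(\Sy)$ can be computed in time
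$(Nk^k)^{O(k)}$. The frequencies of solutions of $\Sy$ form a semilinear set,
and a definition of this set can be computed.
\end{proposition}

\begin{proof}
Start with $U=T$ and repeat the following two steps until neither changes $U$.
\begin{enumerate}
\item By linear programming, remove every tile that has frequency zero in all
nonnegative balanced vectors of $\Sy|U$.
\item Compute the sets $M^j$ of $\Sy|U$ by recursive calls. Remove every tile
$t$ such that $(t,i)\notin M^j$ for some $j$ and some $i\in\Pos_j(t)$.
\end{enumerate}
By Lemma~\ref{lem:nec} no useful tile is ever removed. At the end $\Sy|U$ is
grounded, and a sum of the vectors found in step~1 is balanced and positive on
all of $U$. So $U=\Use(\Sy)$ by Theorem~\ref{thm:char}.

Pointing removes one position from every tile, adds one zone, and multiplies
the number of tiles by at most $k$. If no tile has a position, step~2 is void.
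Thus the recursion has depth at most $k$, and every system that occurs has
size polynomial in $Nk^k$. The work done in one call and the number of its
immediate recursive calls are also polynomial in $Nk^k$. This gives the time
bound.

Finally, we can list all $U$ for which $\Sy|U$ is grounded. By
Theorem~\ref{thm:char}, the frequencies of solutions are the balanced vectors
that are positive on some such $U$ and zero outside it.
\end{proof}

\section{\mGC{} is \EXP-complete on graphings}\label{sec:logic}

The decision procedure has three stages. We replace fixpoints by comparisons
of ordinal ranks, bring the resulting formula to a normal form, and cut its
models into tiles. Local consistency is then a matter of which tiles exist,
and global consistency is decided by Proposition~\ref{prop:alg}.

\subsection{Ranks}

In this subsection we fix an equation system
$(Z_i=_{\eta_i}\psi_i)_{i\leq q}$, not necessarily guarded. The following
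notion is a variant of the signatures of Streett and Emerson~\cite{SE}.

\begin{definition}[Certificate]
Consider relations $W_i$ of the same arities as the $Z_i$, and ordinal-valued
\emph{ranks} $r_{i,p}$ on $W_i$, for $1\leq p\leq i\leq q$. For
$\bar a\in W_i$, let $W_j[i,\bar a]$ be the set of all $\bar b\in W_j$ such
that
\[
r_{j,p}(\bar b)\leq r_{i,p}(\bar a)\quad\text{for all }p\leq\min(i,j),
\]
where the inequality for $p=j$ is strict if $j\leq i$ and $\eta_j=\mu$. These
data form a \emph{certificate} if, for all $i$ and $\bar a\in W_i$, the
formula $\psi_i(\bar a)$ holds when each $Z_j$ is interpreted as
$W_j[i,\bar a]$.
\end{definition}

\begin{lemma}\label{lem:sound}
In a certificate, each $W_i$ is contained in the value of $Z_i$.
\end{lemma}

\begin{proof}
We use the game characterisation of nested fixpoints~\cite{EJ,BKMP}. In a
position $(i,\bar a)$, Verifier chooses an interpretation of the variables
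that satisfies $\psi_i(\bar a)$, and Falsifier moves to some $(j,\bar b)$ with
$\bar b$ in the interpretation of $Z_j$. A player who cannot move loses.
Verifier wins an infinite play if the least index $p$ seen infinitely often
has $\eta_p=\nu$. She has a winning strategy from $(i,\bar a)$ exactly when
$\bar a$ is in the value of $Z_i$.

Let her always choose the sets $W_j[i,\bar a]$. In an infinite play all
indices are eventually at least $p$, and from then on the $p$-th rank never
increases. If $\eta_p=\mu$, it decreases at every visit to index $p$, which is
impossible.
\end{proof}

For the converse we need measurable ranks with countably many values. That
fixpoint iterations stop at a countable stage up to a null set is a known
phenomenon; compare~\cite{GMMS}.

\begin{lemma}\label{lem:complete}
Every graphing has a large set on which the values $W_i$ of the variables
$Z_i$ are Borel and can be equipped with ranks that make them a certificate in
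each component. The ranks are Borel and take values in a countable subset of
$\omega_1$. For each $j$, the sets $W_j[i,\bar a]$ form a countable chain
under inclusion.
\end{lemma}

\begin{proof}
We consider only sets of elements and sets of pairs lying in a common
component. Call such a set \emph{tame} if its restriction to some large set is
Borel. Tameness is preserved by countable unions and first-order definitions.

Let $F$ be a monotone operator that acts on each component separately and
preserves tameness. Its stages $F^\alpha=\bigcup_{\beta<\alpha}F(F^\beta)$ are
tame for $\alpha<\omega_1$, and the differences
$F^{\alpha+1}\setminus F^\alpha$ are pairwise disjoint. Measure sets of
elements by $\Pb$, and sets $D$ of pairs by
$\int|\{b\mid(a,b)\in D\}|\,d\Pb(a)$. Both measures are $\sigma$-finite, so
one of the uncountably many differences is null. Hence there is a countable
\emph{closing stage} $\kappa$ such that, on a large set, $F^\kappa$ is the
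least fixpoint. So the least fixpoint is tame, and by duality so is the
greatest. By downward induction on $i$, the operators~\eqref{eq:op} with tame
parameters and the maps $\Sol_i$ preserve tameness.

We now define \emph{admissible} sequences $\alpha$ of countable ordinals, of
length at most $q$, and for each of them a tame valuation $\val(\alpha)$ of
all variables. The empty sequence is admissible, and its valuation is the
value of the system. Let $\alpha$ be admissible of length $i-1$, let
$A_1,\dots,A_{i-1}$ be the first entries of $\val(\alpha)$, and let $F$ be the
operator~\eqref{eq:op}.
\begin{itemize}
\item If $\eta_i=\mu$, fix a closing stage $\kappa(\alpha)$ of $F$. The
sequences $(\alpha,\beta)$ with $\beta\leq\kappa(\alpha)$ are admissible, and
for them we put $A_i=F^\beta$.
\item If $\eta_i=\nu$, put $\kappa(\alpha)=0$. Only $(\alpha,0)$ is
admissible, and $A_i$ is the greatest fixpoint of $F$.
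\end{itemize}
In both cases the new valuation is
$(A_1,\dots,A_i,\Sol_{i+1}(A_1,\dots,A_i))$.

There are countably many admissible sequences. So we can pass to one large set
on which all these valuations are Borel and
$\val(\alpha,\kappa(\alpha))=\val(\alpha)$ always holds. For $\alpha$ of
length $i$, let $W_i^\alpha$ be the relation defined by $\psi_i$ under
$\val(\alpha)$. By monotonicity $W_i^\alpha\subseteq W_i$, with equality if
every entry of $\alpha$ is given by $\kappa$. For $\bar a\in W_i$, let
$\sig_i(\bar a)$ be the lexicographically least $\alpha$ with
$\bar a\in W_i^\alpha$. Write $\alpha|p$ for the prefix of length $p$. Let
$r_{i,p}(\bar a)$ be the position of $\sig_i(\bar a)|p$ in the countable
well-order of admissible sequences of length $p$.

Let $\alpha=\sig_i(\bar a)$. Since $\psi_i(\bar a)$ holds under
$\val(\alpha)$, it suffices to show that every $\bar b$ in the $j$-th entry of
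$\val(\alpha)$ belongs to $W_j[i,\bar a]$.
\begin{itemize}
\item If $j\leq i$ and $\eta_j=\mu$, then
$\bar b\in W_j^{(\alpha|(j-1),\beta)}$ for some $\beta<\alpha_j$. So
$\sig_j(\bar b)<\alpha|j$.
\item If $j\leq i$ and $\eta_j=\nu$, the entry is a fixpoint and equals
$W_j^{\alpha|j}$. So $\sig_j(\bar b)\leq\alpha|j$.
\item If $j>i$, extend $\alpha$ to a sequence $\alpha'$ of length $j$ by
entries given by $\kappa$. The valuation does not change, and its $j$-th entry
equals $W_j^{\alpha'}$. So $\sig_j(\bar b)|i\leq\alpha$.
\end{itemize}
In each case the required inequalities between ranks follow. Finally, every
set $W_j[i,\bar a]$ is downward closed with respect to $\sig_j$ and is
determined by $i$ and $\sig_i(\bar a)$. Hence these sets form a countable
chain.
\end{proof}

In particular, sets defined by equation systems are measurable.

\subsection{Normal form}

A \emph{ranked graphing} is a graphing with finitely many additional unary and
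binary Borel functions into a countable subset of $\omega_1$. These functions
do not contribute to adjacency. \emph{Ranked formulas} are \GC{} formulas that
may also compare terms such as $r(x)$, $r'(x,y)$ or $r'(y,y)$ by $<$ and $=$.
Comparisons are not guards. A ranked formula is in \emph{normal form} if it is
\begin{equation}\label{eq:nf}
\psi(x)=\chi(x)\wedge\bigwedge_{h}\Bigl(Q_h(x)\leftrightarrow
\exists^{\geq N_h}y\,\bigl(\gamma_h(x,y)\wedge\chi_h(x,y)\bigr)\Bigr),
\end{equation}
where $\chi$ and the $\chi_h$ are quantifier-free, the $\gamma_h$ are guards,
the $Q_h$ are unary predicates, and $N_h\geq1$. A \emph{model} of $\psi$ is a
ranked graphing with $\Pb(\psi)=1$.

\begin{lemma}\label{lem:nf}
From \mGC{} formulas $\varphi_1,\dots,\varphi_l$ one can compute in polynomial
time a ranked formula $\psi$ in normal form, with unary predicates
$P_1,\dots,P_l$, such that every graphing expands to a model of $\psi$, and in
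every model of $\psi$ each $P_i$ agrees with $\varphi_i$ almost everywhere.
\end{lemma}

\begin{proof}
Take the system of each $\varphi_i$ and its dual. Push negations inwards, so
that quantified subformulas have the form
$\exists^{\geq n}y\,(\gamma\wedge\chi)$ or
$\exists^{\leq n}y\,(\gamma\wedge\neg\chi)$ with $\chi$ positive in the
fixpoint variables. Working from the inside out, replace each of them by a
fresh unary variable and append its defining equation to the system. A last
equation that does not mention its own variable is just an abbreviation, so
the values of the old variables do not change. Now every right-hand side is
either quantifier-free, or belongs to a unary variable and consists of one
quantification over $y$.

Add symbols $W_i$ and $r_{i,p}$ for a certificate of each system. Obtain
$\psi_i^*$ from $\psi_i$ by replacing each atom $Z_j(\bar v)$ with the
quantifier-free ranked formula that expresses $\bar v\in W_j[i,\bar u_i]$. No
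variable of $\bar u_i$ is requantified in $\psi_i$, so two variables suffice.
The certificate condition at $x$ is $W_i(x)\to\psi_i^*$ for unary $Z_i$, and
$\exists^{\leq0}y\,(W_i(x,y)\wedge\neg\psi_i^*)$ for binary $Z_i$.

Let $P_i$ and $P_i'$ be the predicates that certify the distinguished
variables of $\varphi_i$ and of its dual. Take the conjunction of all
certificate conditions and all formulas $P_i(x)\vee P_i'(x)$. By
Lemma~\ref{lem:complete} every graphing expands to a model of this formula;
undefined ranks are set to $0$. In any model the formula holds throughout a
large set. There, by Lemma~\ref{lem:sound}, $P_i$ implies $\varphi_i$ and
$P_i'$ implies $\neg\varphi_i$. The new relations may join components of the
original graphing, but this does not affect guarded formulas.

To reach~\eqref{eq:nf}, rewrite all quantifiers using $\exists^{\geq n}$ with
$n\geq1$, and name the quantified subformulas by fresh predicates $Q_h$, from
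the inside out.
\end{proof}

\subsection{Types and tiles}

Fix $\psi$ as in~\eqref{eq:nf}. A \emph{1-type} is a maximal consistent set of
literals in $x$, including comparisons of rank terms. A \emph{2-type} is such
a set in $x$ and $y$ that contains $x\neq y$. It is an \emph{edge type} if it
makes $x$ and $y$ adjacent. We consider only types in which each variable
satisfies $\chi$. A type $\tau$ groups its rank terms into classes of equal
terms and orders these classes linearly. We call them its \emph{slots} and
write $\slot(\tau)$ for their set. If $\pi$ is the 1-type of $x$ in $\tau$, we
regard $\slot(\pi)$ as a subset of $\slot(\tau)$. The type $\tau^{-1}$,
obtained by exchanging the variables, has the same slots as $\tau$.

A \emph{count} is a vector $\cc$ of integers with $0\leq\cc_h\leq N_h$.
Addition of counts, written $\oplus$, is truncated at the bounds $N_h$. The
$h$-th entry of the count $\cc_\tau$ is $1$ if $\tau$ entails
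$\gamma_h\wedge\chi_h$, and $0$ otherwise. For a 1-type $\pi$ we define
$\cc_\pi$ in the same way, with $y$ replaced by $x$.

Intuitively, an element will be a chain of tiles that visits its edges one at
a time and counts witnesses. The first zone holds the ranks. The second holds
a clock that decreases along the chain, so that chains cannot close into
cycles.

\begin{definition}[The system $\Sy_\psi$]
The ordered system $\Sy_\psi$ has two zones and the following tiles, for all
1-types $\pi$, edge types $\tau$ and counts $\cc$. In each tile, the positions
of the first zone are the slots of the type in its name.
\begin{itemize}
\item $\mathsf{Start}(\pi)$ has one clock position $i$ and the port
$\bigl((\pi,\cc_\pi),\slot(\pi)\cup\{i\},+1\bigr)$.
\item $\mathsf{Step}(\tau,\cc)$ has two clock positions $i'<i$. With $\pi$ the
1-type of $x$ in $\tau$, its ports are
\[
\bigl((\pi,\cc),\slot(\pi)\cup\{i\},-1\bigr),\quad
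\bigl((\pi,\cc\oplus\cc_\tau),\slot(\pi)\cup\{i'\},+1\bigr),\quad
\bigl(\tau,\slot(\tau),+1\bigr).
\]
\item $\mathsf{End}(\pi,\cc)$ exists only if, for all $h$, we have
$\cc_h=N_h$ exactly when $Q_h(x)\in\pi$. It has one clock position $i$ and the
port $\bigl((\pi,\cc),\slot(\pi)\cup\{i\},-1\bigr)$.
\item $\mathsf{Link}(\tau)$ has no clock position. Its ports are
$(\tau,\slot(\tau),-1)$ and $(\tau^{-1},\slot(\tau),-1)$.
\end{itemize}
\end{definition}

\subsection{Global consistency}

\begin{proposition}\label{prop:glue}
For a probability distribution $(p_\pi)$ on 1-types the following are
equivalent.
\begin{enumerate}
\item It is the distribution of 1-types in a model of $\psi$.
\item Some solution of $\Sy_\psi$ gives each tile $\mathsf{Start}(\pi)$ the
frequency $p_\pi$.
\item It is the distribution of 1-types in an acyclic model of $\psi$ with
finite expected degree.
\end{enumerate}
\end{proposition}

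\begin{proof}
Clearly (3) implies (1).

Assume (1). Let almost every element select, in a Borel way, $N_h$ witnesses
for each predicate $Q_h$ that it satisfies. Erase all binary atoms between two
distinct elements unless one of them has selected the other. The 1-types do
not change. Selected witnesses remain witnesses, and the guards ensure that no
new ones appear. So we still have a model, and by mass transport its expected
degree is at most $2\sum_hN_h$.

List the neighbours $b_1,\dots,b_d$ of an element $a$ in a Borel way.
Associate with $a$ one $\mathsf{Start}$ instance, then $d$ instances of
$\mathsf{Step}$ with the types and ranks of the pairs $(a,b_n)$, and then one
$\mathsf{End}$ instance. The counts are the truncated partial sums and the
clock values are $d,d-1,\dots,0$. The $\mathsf{End}$ tile exists because $a$
satisfies $\psi$. Give each instance as its weight the expected number of its
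occurrences in this list. Let $E(\tau,v)$ be the expected number of neighbours
$b$ of $a$ such that $(a,b)$ has type $\tau$ and set of ranks $v$. Give the
instance of $\mathsf{Link}(\tau)$ with values $v$ the weight
$\frac12E(\tau,v)$.

The total weight is finite because the expected degree is. Ports with colours
$(\pi,\cc)$ cancel within each list. The coefficient of $[\tau,v]$ in the
boundary is
\[
E(\tau,v)-\tfrac12E(\tau,v)-\tfrac12E(\tau^{-1},v),
\]
which is zero by mass transport. Since the ranks take countably many values,
$\mathsf{Start}(\pi)$ has frequency $p_\pi$. This proves (2).

Now assume (2), with a solution $w$. Let $X$ be a disjoint union of half-open
intervals, one of length $w(b)$ for each instance $b$. Each point of $X$
inherits the ports of its instance. Fix a symbol $[c,a]$. The pairs consisting
of a point and one of its positive ports that shows $[c,a]$ form a countable
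union of intervals. So do the corresponding pairs for negative ports, and the
two total lengths are equal and finite. Match the two sets by a piecewise
translation. Altogether this gives finitely many measure-preserving partial
bijections $f_e$ of $X$, one for each pair $e$ consisting of a positive port
of a tile and a negative port of a tile.

To remove cycles, let the free group with generators $s_e$ act freely and in a
measure-preserving way on a standard probability space $Y$, for example on the
free part of a Bernoulli shift. In $X\times Y$, join $(x,y)$ to
$(f_e(x),s_ey)$ whenever $f_e(x)$ is defined. Every port of every point is
used by exactly one edge, and mass transport holds. A closed walk that never
immediately reverses an edge would give a nonempty reduced word with a fixed
point in $Y$. So this graph is a forest without loops or parallel edges.

The edges with colours $(\pi,\cc)$ arrange the $\mathsf{Start}$,
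$\mathsf{Step}$ and $\mathsf{End}$ points into directed chains. Along a chain,
$\pi$ and the values of its slots are constant. The clock decreases, so from
every point we reach an $\mathsf{End}$ point in finitely many steps. If every
point sends a unit of mass there, mass transport shows that almost all chains
are finite. Discard the components that contain an infinite chain. Every
remaining chain begins with a $\mathsf{Start}$ point.

The universe of our model is the set of $\mathsf{Start}$ points, which has
measure $\sum_\pi p_\pi=1$. Each gets the 1-type and the ranks of its
instance. A $\mathsf{Link}$ point joins two $\mathsf{Step}$ points with
mutually inverse types and equal values. Give the $\mathsf{Start}$ points of
their chains this edge type and these ranks, which agree with what has already
been assigned. There are no conflicts, because in a forest a link joins two
different chains and two chains are joined at most once. All other pairs of
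distinct elements are non-adjacent and have ranks $0$.

The result is a forest, since it arises by contracting paths. It satisfies
mass transport, since its components lie within components of $X\times Y$. Its
expected degree is the total weight of the $\mathsf{Step}$ instances. The
count at the end of a chain is the truncated number of witnesses of its
element, so the definition of the $\mathsf{End}$ tiles ensures that $\psi$
holds. This proves (3).
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
The graphing satisfiability problem for \mGC{} is \EXP-complete. Moreover, for
\mGC{} formulas $\varphi_1,\dots,\varphi_l$, the vectors
$(\Pb(\varphi_1),\dots,\Pb(\varphi_l))$ attained by graphings form a
semilinear set, a definition of which can be computed. Each of these vectors
is attained by an acyclic graphing with finite expected degree.
\end{theorem}

\begin{proof}
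Take $\psi$ from Lemma~\ref{lem:nf}. In its models $\Pb(\varphi_i)$ is the sum
of the $p_\pi$ with $P_i(x)\in\pi$. So the last two statements follow from
Propositions~\ref{prop:glue} and~\ref{prop:alg}.

For the upper bound, use $\sum_\pi p_\pi=1$ to write each input inequality as
$\sum_\pi n_\pi p_\pi\geq0$ or $\sum_\pi n_\pi p_\pi>0$, with integers
$n_\pi$. For each inequality take a fresh colour $c$, add the port
$(c,\emptyset,n_\pi)$ to every tile $\mathsf{Start}(\pi)$, and add a
\emph{slack} tile with no positions and the single port $(c,\emptyset,-1)$.
The solutions of the new system are the solutions of $\Sy_\psi$ in which every
left-hand side is nonnegative, with its value as the weight of the slack tile.
Solutions can be added and rescaled. Hence the input is satisfiable if and
only if some $\mathsf{Start}$ tile is useful and the slack tiles of all strict
inequalities are useful. The system has exponential size and each tile has
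polynomially many positions. By Proposition~\ref{prop:alg} the test takes
exponential time.

For the lower bound, recall the following problem of basic modal logic: is
there a Kripke structure in which $\varphi_1$ holds everywhere and $\varphi_2$
holds somewhere? It is \EXP-hard, and if there is such a structure then there
is a finite one~\cite{Spaan}. Modal formulas translate into \GC. A finite
structure of this kind is a graphing with $\Pb(\varphi_1)=1$ and
$\Pb(\varphi_2)>0$. Conversely, some component of such a graphing is a
structure of the required kind.
\end{proof}

Well-foundedness is expressible in \mGC{} by Example~\ref{ex:three}. So, in
contrast with Section~\ref{sec:two}, we have the following.

\begin{corollary}
Graphing satisfiability for \GC{} with any number of well-founded relations is
\EXP-complete.
\end{corollary}

\section{Monadic second-order logic}\label{sec:mso}

We use the following result of Walukiewicz~\cite{Wal}; see also~\cite{JL}.

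\begin{fact}\label{fact:wal}
For every MSO sentence over rooted, unordered, node-labelled trees of
arbitrary branching, one can compute a formula of the counting $\mu$-calculus
that holds at the roots of exactly the same trees. The modalities of this
calculus are ``at least $n$ children satisfy'' and ``all but at most $n$
children satisfy''.
\end{fact}

The children of a node are its neighbours other than the one we came from.
Excluding that neighbour takes a third variable. The next lemma removes it by
guessing, at each element, the few neighbours whose exclusion can matter.

\begin{lemma}\label{lem:mso}
For every MSO formula $\varphi(x)$ over a signature $\Sigma$ one can compute a
\mGC{} formula $\varphi^+(x)$ over a larger signature with the following
properties.
\begin{enumerate}
\item In any expansion of a $\Sigma$-forest, if $\varphi^+$ holds at an
element, then $\varphi$ holds at that element in its tree.
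\item Every acyclic graphing over $\Sigma$ has an expansion, with the same
components, in which $\varphi^+$ and $\varphi$ agree almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E(x,y)$ express adjacency over $\Sigma$; it is the conjunction of a guard
with $x\neq y$. In a $\Sigma$-forest consider the pairs $(a,b)$ with $a=b$ or
$E(a,b)$, labelled by their atomic types. Let the children of $(a,b)$ be the
pairs $(b,c)$ with $E(b,c)$ and $c\neq a$. The pairs reachable from $(a,a)$
form a copy of the tree of $a$, rooted at $a$, and the labels determine all
its relations.

Apply Fact~\ref{fact:wal} and introduce a variable for each subformula. We get
an equation system that defines $\varphi(x)$ on forests, in which every
right-hand side is quantifier-free or has one of the forms
\begin{gather}
\exists^{\geq n}z\,\bigl(E(y,z)\wedge z\neq x\wedge Z_j(y,z)\bigr),
\label{eq:dia}\\
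\exists^{\leq n}z\,\bigl(E(y,z)\wedge z\neq x\wedge\neg Z_j(y,z)\bigr).
\label{eq:box}
\end{gather}
For each such right-hand side take a fresh binary symbol $C$.
Replace~\eqref{eq:dia} by
\[
\exists^{\geq n+1}z\,\bigl(E(y,z)\wedge Z_j(y,z)\bigr)\ \vee\
\Bigl(\neg C(y,x)\wedge\exists^{\geq n}z\,
\bigl(E(y,z)\wedge C(y,z)\wedge Z_j(y,z)\bigr)\Bigr),
\]
and replace~\eqref{eq:box} by
\begin{multline*}
\exists^{\leq n}z\,\bigl(E(y,z)\wedge\neg Z_j(y,z)\bigr)\ \vee\\
\Bigl(C(y,x)\wedge\exists^{\leq n+1}z\,C(y,z)\wedge\exists^{\leq0}z\,
\bigl(E(y,z)\wedge\neg C(y,z)\wedge\neg Z_j(y,z)\bigr)\Bigr).
\end{multline*}
The variable $x$ no longer occurs under a quantifier, so $z$ can be renamed to
$x$. The new system is guarded and positive; call it $\varphi^+$. Whatever the
interpretation of $C$, each new right-hand side implies the old one. By
monotonicity this gives (1).

For (2), apply Lemma~\ref{lem:complete} to the old system and work on the
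large set that it provides. For an element $b$, the sets
\[
D=\{c\mid E(b,c)\text{ and }(b,c)\in W_j[i,\bar a]\},
\]
as $i$ and $\bar a$ vary, form a chain. So at most one of them has exactly $n$
elements, and at most one omits exactly $n+1$ neighbours of $b$. In
case~\eqref{eq:dia} let $C(b,\cdot)$ be the former set. In case~\eqref{eq:box}
let it consist of the $n+1$ omitted neighbours. If the set in question does
not exist, let $C(b,\cdot)$ be empty. The relation $C$ is Borel, because there
are only countably many sets $W_j[i,\bar a]$.

Suppose that~\eqref{eq:dia} holds at $(a,b)$ when $Z_j$ is one of the sets
$W_j[i,\bar a]$, and let $D$ be the corresponding set of neighbours of $b$.
Either $|D|\geq n+1$, or $|D|=n$ and $a\notin D$. In the second case
$D=C(b,\cdot)$. So the new right-hand side holds in both cases. Similarly,
if~\eqref{eq:box} holds, then either $D$ omits at most $n$ neighbours, or it
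omits exactly those in $C(b,\cdot)$ and $a$ is among them. Again the new
right-hand side holds. Thus our certificate is also a certificate for the new
system. By Lemma~\ref{lem:sound}, $\varphi$ implies $\varphi^+$ on the large
set.
\end{proof}

\begin{theorem}\label{thm:mso}
For MSO formulas $\varphi_1(x),\dots,\varphi_l(x)$ over unary and binary
symbols, the vectors $(\Pb(\varphi_1),\dots,\Pb(\varphi_l))$ attained by
unimodular random trees form a semilinear set, a definition of which can be
computed. Each of these vectors is attained with finite expected degree. In
particular, it is decidable whether an MSO sentence holds almost surely in
some unimodular random tree, and whether it does so in all of them.
\end{theorem}

\begin{proof}
Let $\varphi_i^+$ and $\varphi_i^-$ be given by Lemma~\ref{lem:mso} for
$\varphi_i$ and $\neg\varphi_i$, with disjoint sets of new symbols. Let $V$ be
the set of vectors $(\Pb(\varphi_i^+))_{i\leq l}$ attained by graphings in
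which $\Pb(\varphi_i^+)+\Pb(\varphi_i^-)=1$ for all $i$. By
Theorem~\ref{thm:main}, $V$ is semilinear and a definition of it can be
computed. By Lemma~\ref{lem:mso}(2), it contains every vector
$(\Pb(\varphi_i))_{i\leq l}$ attained by an acyclic graphing.

Conversely, by Theorem~\ref{thm:main}, each point of $V$ is witnessed by an
acyclic graphing with finite expected degree. Its reduct to the original
signature has the same two properties. In that reduct
$\Pb(\varphi_i^+)\leq\Pb(\varphi_i)\leq1-\Pb(\varphi_i^-)$ by
Lemma~\ref{lem:mso}(1), and the two bounds are equal.
\end{proof}

For example, the supremum of $\Pb(\varphi)$ over all unimodular random trees
is a computable rational number, and one can decide whether it is attained.
Under independent uniform labels, by contrast, the probability of an MSO
property may be irrational; see~\cite{NPS}.

Finally, let $G$ be a group with a finite generating set $S$, and let $\Gamma$
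be a finite alphabet. A labelling $\xi\in\Gamma^G$ is a structure on $G$, with
a unary predicate for each letter and the relations
$R_s=\{(g,gs)\mid g\in G\}$ for $s\in S$. The group acts on labellings by
$(h\xi)(g)=\xi(h^{-1}g)$. The \emph{invariant measure problem} of $G$ asks,
given $\Gamma$ and an MSO sentence, whether the sentence holds almost surely
under some $G$-invariant Borel probability measure on $\Gamma^G$.

\begin{corollary}\label{cor:groups}
The invariant measure problem of a finitely generated group is decidable if
and only if the group is virtually free.
\end{corollary}

\begin{proof}
First let $G$ be free on $S$. A tree is a labelled Cayley graph of $G$ if and
only if each element has exactly one label, each $R_s$ is a permutation
without fixed points, and no adjacent pair satisfies two of the atoms
$R_s(x,y)$, $R_s(y,x)$ with $s\in S$. Add this first-order condition to the
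input sentence. If an acyclic graphing satisfies the result almost surely,
then by mass transport the $R_s$ are measure-preserving bijections of a large
set. The labelling seen from a random element therefore has an invariant
distribution. Conversely, given an invariant measure, take its product with a
free measure-preserving action of $G$. Label the point $(\xi,y)$ by $\xi(1)$,
and let $R_s$ send each point $a$ to $s^{-1}a$. This is an acyclic graphing in
which the component of $(\xi,y)$ is isomorphic to $\xi$. So
Theorem~\ref{thm:mso} applies.

Now let $F$ be a free subgroup of finite index in $G$, so that $F$ is finitely
generated. Write the elements of $G$ as $ft$, with $f\in F$ and $t$ in a
finite transversal $T$. A labelling of $G$ by $\Gamma$ is then a labelling of
$F$ by $\Gamma^T$, with the same action of $F$. For $t\in T$ and $s\in S$ we
have $ts=f't'$ with fixed $f'\in F$ and $t'\in T$. So MSO sentences translate
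effectively from $G$ to $F$, as in~\cite{MS}. The set of models of a sentence
is $G$-invariant. If it carries an $F$-invariant measure, then the average of
the translates of this measure over the left cosets of $F$ is $G$-invariant.
This reduces the problem of $G$ to that of $F$.

For the converse, take a one-letter alphabet. The problem then asks whether
the sentence is true in the Cayley graph of $G$. By a theorem of Kuske and
Lohrey~\cite{KL}, this is decidable only if $G$ is virtually free.
\end{proof}

\section{Conclusion}

On graphings, \Ct{} with two well-founded relations is undecidable, while its
guarded fragment is \EXP-complete even with nested fixpoints and linear
constraints on probabilities. The same method decides the MSO theory of
unimodular random trees and determines all probability vectors that MSO
formulas attain on them. Both decidability results rest on the
characterisation of summable solutions of ordered systems.

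Several questions remain. We do not know whether unguarded \Ct{} with one
well-founded relation is decidable on graphings; Section~\ref{sec:two} gives
only a lower bound. Theorem~\ref{thm:mso} ranges over all unimodular trees,
and it would be interesting to describe the vectors attained by ergodic ones.
One may also ask whether it extends from trees to graphings of bounded
treewidth.

\end{document}
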